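# Robustness of classifiers to uniform $\ell_p$ noise: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franceschi, Fawzi and Fawzi determined, up to universal constants, how much noise drawn uniformly from an $\ell_p$ ball a linear classifier can tolerate. Their proof imports a general theorem on moments of linear forms on $\ell_p$ balls. We give a one-page proof that imports no result about these balls and never computes their volume. It rests on two inclusions: the positive part of the ball contains $d$ non-overlapping pyramids, and two opposite caps, pushed together, fit in a smaller ball. The proof covers every dimension and every $p\in[1,\infty]$, with explicit constants.

## 1 Introduction

Random noise usually has to be much larger than a worst-case perturbation before it changes the decision of a classifier. The main theorem of Franceschi, Fawzi and Fawzi [FFF18, Theorem 1] measures this gap. For a linear classifier with weight vector $w\in\mathbb R^d$ and noise uniform in an $\ell_p$ ball, the ratio of the two magnitudes is of order $d^{1/p}\|w\|_{p'}/\|w\|_2$. The difficulty is to control the projection of the noise on $w$ uniformly in $p$, $d$ and $w$.

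This paper makes the following contributions:

- We derive the theorem from one estimate on a single coordinate. If $v$ is uniform in the unit $\ell_p$ ball, then
$$1-t\le \mathbb P\{d^{1/p}|v_1|>t\}\le e^{1-t}\qquad(t\ge0).$$
Each side follows from an inclusion of sets. The complete proof of the theorem consists of Appendices A and B.1.
- A footnote to the original theorem announces a stronger, logarithmic lower bound for $p>1$. We prove it for $p\ge2$. For $1<p<2$ we show that it cannot hold uniformly in $d$, and we prove a corrected version.
- We recover the companion theorems on Gaussian noise for linear classifiers and on $\ell_p$ noise for nonlinear classifiers.

**Related work.** The case $p=2$ goes back to [FFF15, FMF16]. For general $p$, the only written proof we know is that of [FFF18]. It applies the Markov and Paley–Zygmund inequalities to moment bounds of Barthe, Guédon, Mendelson and Naor [BGMN05, Theorem 7]. Those bounds rest on a representation of the uniform measure by independent variables, extending [SZ90], on Gamma function identities and Stirling's formula, and on the moment estimates of Gluskin and Kwapień [GK95].

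Other routes can be assembled from the literature. For the two moments needed here, one can stop at [BGMN05, Lemma 6] and avoid [GK95], but the representation and the Gamma function estimates remain. The sharp inequalities of [ENT18] start from the same lemma. One can also compare moments through log-concavity, as in [Lat11], which requires Brunn–Minkowski theory and a separate estimate of the variance. Our proof uses none of these tools.

Several of our ingredients are classical. We keep from [FFF18] the use of second and fourth moments. We expand them as in the usual proof of Khintchine's inequality, and our last step is the Cauchy–Schwarz argument behind Paley–Zygmund. The pyramids come from Meyer's proof of the Mahler inequality for unconditional bodies [Mey86]. Enclosing a cap in a smaller ball is a standard Euclidean device [Bal97]. The passage from joint tails to even moments, used only for the footnote, follows Bobkov and Nazarov [BN03a, BN03b]. Our contribution is the observation that the pyramids and the caps supply all the geometry that the theorem needs.

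**Outline.** Section 2 fixes notation. Sections 3 and 4 state the results for linear and nonlinear classifiers. The proofs are in the appendices.

## 2 Definitions and notations

A function $f:\mathbb R^d\to\mathbb R$ defines a binary classifier, with label $g(x)=1$ if $f(x)>0$ and $g(x)=0$ otherwise. We fix a point $x$ with $f(x)\ne0$. Following [FFF18], the robustness at $x$ to a random vector $v$ of law $\nu$ is
$$r_{\nu,\varepsilon}(x)=\inf\big\{|\alpha| : \mathbb P\{g(x+\alpha v)\ne g(x)\}\ge\varepsilon\big\}.$$
It is written $r_{p,\varepsilon}(x)$ when $\nu$ is uniform on $\mathcal B_p=\{y:\|y\|_p\le1\}$, and $r_{\Sigma,\varepsilon}(x)$ when $\nu=\mathcal N(0,\Sigma)$. The worst-case robustness is
$$\|r_p^*(x)\|_p=\inf\{\|r\|_p : g(x+r)\ne g(x)\}.$$
We define $p'$ by $1/p+1/p'=1$, and for $w\neq0$ we set
$$M_p(w)=d^{1/p}\,\frac{\|w\|_{p'}}{\|w\|_2}.$$

## 3 Robustness of linear classifiers

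Throughout this section, $f(x)=w^Tx+b$ with $w\ne0$.

### 3.1 Uniform $\ell_p$ noise

**Theorem 1** ([FFF18, Theorem 1], with explicit constants). *Let $C=\sqrt{2/5}$, $c=1/3$ and $c'=390$. For all $d\ge1$, $p\in[1,\infty]$ and $0<\varepsilon<\varepsilon_0=c^2/c'$,*
$$\zeta_1(\varepsilon)\,M_p(w)\le\frac{r_{p,\varepsilon}(x)}{\|r_p^*(x)\|_p}\le\zeta_2(\varepsilon)\,M_p(w),$$
*where $\zeta_1(\varepsilon)=C\sqrt\varepsilon$ and $\zeta_2(\varepsilon)=\big(c-\sqrt{c'\varepsilon}\big)^{-1/2}$.*

The original statement has the same form, with unspecified universal constants $C,c,c'$. We have not tried to optimize ours.

The footnote to that statement, and Lemma 4 of [FFF18], assert that one may take $\zeta_1(\varepsilon)=C'/\sqrt{\ln(1/\varepsilon)}$ whenever $p>1$. The next result gives the correct range of $p$. It is not used in the proof of Theorem 1, and it could also be deduced from [BGMN05].

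**Proposition 1.**

*(i) For all $p\in[1,\infty]$ and $0<\varepsilon<1/2$, the lower bound of Theorem 1 holds with*
$$\zeta_1(\varepsilon)=\tfrac1{33}\big(\ln\tfrac1\varepsilon\big)^{-1/\min(p,2)}.$$

*(ii) Fix $p\in[1,2)$. There are no $C',\varepsilon_1>0$ such that it holds with $\zeta_1(\varepsilon)=C'/\sqrt{\ln(1/\varepsilon)}$ for all $d$, all $w$ and all $\varepsilon<\varepsilon_1$.*

### 3.2 Gaussian noise

The reduction that starts the proof of Theorem 1 also gives the Gaussian theorem, with its original constants.

**Theorem 2** ([FFF18, Theorem 2]). *Let $\Sigma$ be positive semidefinite and let $0<\varepsilon<1/3$. Then*
$$\frac1{\sqrt{2\ln(1/\varepsilon)}}\,\frac{\|w\|_2}{\|\sqrt\Sigma w\|_2}\le\frac{r_{\Sigma,\varepsilon}(x)}{\|r_2^*(x)\|_2}\le\frac1{\sqrt{1-\sqrt{3\varepsilon}}}\,\frac{\|w\|_2}{\|\sqrt\Sigma w\|_2}.$$

## 4 Robustness of nonlinear classifiers

### 4.1 Locally Approximately Flat (LAF) model

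Suppose that the decision boundary $\mathcal S=\{f=0\}$ is a smooth hypersurface. Let $x^*=x+r_p^*(x)$ be a point of $\mathcal S$ closest to $x$ in the $\ell_p$ norm. Let $N$ be a nonzero normal to $\mathcal S$ at $x^*$, such as $\pm\nabla f(x^*)$, oriented so that $h=N^T(x^*-x)\ge0$.

**Definition 1** ([FFF18]). Let $0\le\gamma<1$. The classifier is *$(\gamma,\eta)$-LAF at $x$* if, whenever $\|r\|_p\le\eta$,

- $N^Tr<(1-\gamma)h$ implies $g(x+r)=g(x)$;
- $N^Tr>(1+\gamma)h$ implies $g(x+r)\ne g(x)$.

### 4.2 Robustness under the LAF model

**Theorem 3** ([FFF18, Theorem 3]). *Take $\varepsilon,\zeta_1,\zeta_2$ as in Theorem 1. If $f$ is $(\gamma,\eta)$-LAF at $x$ with $\eta\ge(1+\gamma)\zeta_2(\varepsilon)M_p(N)\|r_p^*(x)\|_p$, then*
$$(1-\gamma)\,\zeta_1(\varepsilon)\,M_p(N)\le\frac{r_{p,\varepsilon}(x)}{\|r_p^*(x)\|_p}\le(1+\gamma)\,\zeta_2(\varepsilon)\,M_p(N).$$

## 5 Conclusion

The robustness of a linear classifier to uniform $\ell_p$ noise is determined by one quantile of the projected noise. The symmetries of the ball reduce the estimation of this quantile to the tail of a single coordinate, and two comparisons of volume bound that tail. We have not revisited the remaining results of [FFF18], which concern random weight vectors, Gaussian noise under the LAF model, and multi-class classifiers.

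## A Preliminary Results

**Lemma 1.** *Let $f(x)=w^Tx+b$ and $0<\varepsilon<1/2$. Suppose that $w^Tv=\sigma X$, where $\sigma>0$ and $X$ is symmetric and has no atoms. Let $q>0$ be the largest number with $\mathbb P\{X>q\}=\varepsilon$. Then*
$$\frac{r_{\nu,\varepsilon}(x)}{\|r_p^*(x)\|_p}=\frac{\|w\|_{p'}}{\sigma q}.$$

*Proof.* As $r$ ranges over $\mathcal B_p$, the number $w^Tr$ ranges over $[-\|w\|_{p'},\|w\|_{p'}]$. Hence $\|r_p^*(x)\|_p=|f(x)|/\|w\|_{p'}$.

By symmetry, the noise $\alpha v$ changes the label with probability $\mathbb P\{|\alpha|\sigma X>|f(x)|\}$. This is at least $\varepsilon$ exactly when $|\alpha|\ge|f(x)|/(\sigma q)$. ∎

## B Robustness of Linear Classifiers to $\ell_p$ Noise

### B.1 Main Theorem

Let $u=d^{1/p}v$, which is uniform on $K=d^{1/p}\mathcal B_p$. Its law is invariant under permutations and sign changes of the coordinates.

**Lemma 2.** *For all $t\ge0$, we have $1-t\le\mathbb P\{|u_1|>t\}\le e^{1-t}$.*

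*Proof.* If $d=1$ or $p=\infty$, then $u_1$ is uniform on $[-1,1]$ and the claim is clear. Assume otherwise, so that $K=\{y:\sum_i|y_i|^p\le d\}$.

*Pyramids.* Let $K_+=K\cap[0,\infty)^d$, and let $A$ be the common $(d-1)$-dimensional volume of its faces $F_i=K_+\cap\{y_i=0\}$. The convex set $K_+$ contains the point $(1,\dots,1)$, so it contains the $d$ pyramids with this apex and bases $F_1,\dots,F_d$. Each has volume $A/d$. Their interiors are disjoint, because on the $i$-th pyramid $y_i$ is a smallest coordinate. Thus $\operatorname{vol}K_+\ge A$. The slab $K_+\cap\{y_1\le t\}$ lies in the cylinder of height $t$ over $F_1$, so
$$\mathbb P\{|u_1|\le t\}\le \frac{tA}{\operatorname{vol}K_+}\le t.$$

*Caps.* We may assume $t^p<d$, since otherwise the event $\{|u_1|>t\}$ is empty. Translate each of the caps $K\cap\{y_1>t\}$ and $K\cap\{y_1<-t\}$ by $t$ towards the hyperplane $\{y_1=0\}$. They remain disjoint. Since $(a-t)^p\le a^p-t^p$ for $a\ge t$, they now lie in $\{y:\sum_i|y_i|^p\le d-t^p\}=(1-t^p/d)^{1/p}K$. Hence
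$$\mathbb P\{|u_1|>t\}\le(1-t^p/d)^{d/p}\le e^{-t^p/p}\le e^{1-t},$$
where the last step uses $t^p\ge1+p(t-1)$. ∎

*Proof of Theorem 1.* Put $\theta=w/\|w\|_2$ and $X=\theta^Tu$. By Lemma 1 with $\sigma=d^{-1/p}\|w\|_2$, the ratio in the theorem equals $M_p(w)/q$, where $\mathbb P\{|X|>q\}=2\varepsilon$. We must bound $q$.

Lemma 2 says that $|u_1|$ lies stochastically between a uniform variable on $[0,1]$ and $1+Z$, where $Z$ is a standard exponential variable. As $\mathbb EZ^k=k!$,
$$\tfrac13\le\mathbb Eu_1^2\le\mathbb E(1+Z)^2=5,\qquad \mathbb Eu_1^4\le\mathbb E(1+Z)^4=65.$$
A monomial in $u$ with an odd exponent has mean zero, and $\mathbb Eu_i^2u_j^2\le\mathbb Eu_1^4$ by Cauchy–Schwarz. Therefore
$$\mathbb EX^2=\mathbb Eu_1^2\in[\tfrac13,5],\qquad \mathbb EX^4\le3\sum_{i,j}\theta_i^2\theta_j^2\,\mathbb Eu_i^2u_j^2\le195.$$
Split $\mathbb EX^2$ according to whether $|X|>q$, and use Cauchy–Schwarz again:
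$$2\varepsilon q^2\le\mathbb EX^2\le q^2+\mathbb E\big[X^2\mathbf 1_{\{|X|>q\}}\big]\le q^2+\sqrt{2\varepsilon\,\mathbb EX^4}.$$
Thus $\frac13-\sqrt{390\,\varepsilon}\le q^2\le\frac5{2\varepsilon}$, that is, $\zeta_1(\varepsilon)\le1/q\le\zeta_2(\varepsilon)$. ∎

### B.2 Alternative Lower Bound

We keep the notation of B.1.

*Proof of Proposition 1(i).* Let $s=\min(p,2)$. We first show that, for even integers $m_1,\dots,m_d\ge0$,
$$\mathbb E\prod_iu_i^{m_i}\le\prod_{i:\,m_i>0}\big(\tfrac32m_i^{1/s}\big)^{m_i}.\tag{1}$$
This is trivial for $p=\infty$. For $p<\infty$, apply the cap argument to all coordinates at once. Given $t_1,\dots,t_d\ge0$, the map $y_i\mapsto y_i-t_i\operatorname{sign}(y_i)$ is injective and volume preserving on $\{y\in K:|y_i|>t_i\text{ for all }i\}$. It sends this set into $\{y:\sum_i|y_i|^p\le d-\sum_it_i^p\}$, so
$$\mathbb P\{|u_i|>t_i\text{ for all }i\}\le\Big(1-\frac1d\sum_it_i^p\Big)_+^{d/p}\le\prod_ie^{-t_i^p/p}.$$
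Set $t_i=0$ when $m_i=0$, and integrate against $m_it_i^{m_i-1}dt_i$ in the other variables. This gives (1), because Jensen's inequality and $p^{1/p}\le3/2$ yield
$$\int_0^\infty mt^{m-1}e^{-t^p/p}\,dt=\mathbb E(pZ)^{m/p}\le(p^m\,m!)^{1/p}\le\big(\tfrac32m^{1/s}\big)^m.$$

Now let $L=\ln(1/\varepsilon)$, and let $n$ be the least even integer with $n\ge L$. Since $L>2/3$, we have $n\le3L$. Let $G_1,\dots,G_d$ be independent standard Gaussian variables. For even $m\ge2$,
$$\big(\tfrac m{2e}\big)^{m/2}\le(m/2)!\le(m-1)!!=\mathbb EG_1^m\le m^{m/2}.$$
As $\frac32\sqrt{2e}<4$, each factor in (1) with $m_i\le n$ is at most $(4n^{1/s-1/2})^{m_i}\,\mathbb EG_i^{m_i}$. Expand $\mathbb EX^n$ and compare term by term. Only even exponents contribute, and $\sum_i\theta_iG_i$ is standard Gaussian, so
$$\varepsilon q^n\le\mathbb EX^n\le(4n^{1/s-1/2})^n\,\mathbb E\Big(\sum_i\theta_iG_i\Big)^n\le(4n^{1/s})^n.$$
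Hence $q\le4e^{L/n}n^{1/s}\le12e\,L^{1/s}\le33\,L^{1/s}$. ∎

*Proof of Proposition 1(ii).* Take $w=(1,0,\dots,0)$, so that $X=u_1$. The proposed bound would give
$$\mathbb P\{u_1>t\}\le e^{-C'^2t^2}\tag{2}$$
for all $d$ and all $t$ above a threshold independent of $d$.

For $d\ge2$, the density of $u_1$ is proportional to $(1-|y|^p/d)_+^{(d-1)/p}$. This function is at most $e^{-|y|^p/(2p)}$ and tends to $e^{-|y|^p/p}$ as $d\to\infty$. By dominated convergence, there is $\kappa_p>0$ such that, for all $t\ge0$,
$$\lim_{d\to\infty}\mathbb P\{u_1>t\}=\kappa_p\int_t^\infty e^{-y^p/p}\,dy\ge\kappa_p\,e^{-(t+1)^p/p}.$$
Since $p<2$, this contradicts (2) for large $t$. ∎

## C Robustness of Linear Classifiers to Gaussian Noise

*Proof of Theorem 2.* If $\sqrt\Sigma w=0$, all three terms are $+\infty$. Otherwise, apply Lemma 1 with $\sigma=\|\sqrt\Sigma w\|_2$, so that $X$ is standard Gaussian.

The tail bound $\varepsilon\le e^{-q^2/2}$ gives $q^2\le2\ln(1/\varepsilon)$. Since the density of $X$ is at most $2/5$,
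$$\varepsilon\ge\frac12-\frac{2q}5=\frac{1-q^2}3+\frac13\Big(q-\frac35\Big)^2+\frac7{150}\ge\frac{1-q^2}3.$$
Hence $q^2\ge1-3\varepsilon\ge1-\sqrt{3\varepsilon}$. ∎

## D Robustness of LAF Classifiers to $\ell_p$ Noise

This is the comparison with two hyperplanes from [FFF18], included for completeness.

*Proof of Theorem 3.* No point $z$ of the tangent hyperplane at $x^*$ is closer to $x$ than $x^*$ is. Otherwise, by convexity of the norm, a curve $x^*+t(z-x^*)+o(t)$ in $\mathcal S$ would also be closer for small $t>0$. The distance from $x$ to this hyperplane is therefore $h/\|N\|_{p'}=\|r_p^*(x)\|_p$.

Let $\rho$ be the value of $r_{p,\varepsilon}(x)$ for the linear classifier $z\mapsto N^T(z-x^*)$. By Theorem 1,
$$\zeta_1(\varepsilon)M_p(N)\le\frac{\rho}{\|r_p^*(x)\|_p}\le\zeta_2(\varepsilon)M_p(N).$$
In particular, $(1+\gamma)\rho\le\eta$. For $0<|\alpha|\le\eta$, Definition 1 gives
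$$\mathbb P\{\alpha N^Tv>(1+\gamma)h\}\le\mathbb P\{g(x+\alpha v)\ne g(x)\}\le\mathbb P\{\alpha N^Tv\ge(1-\gamma)h\}.$$
By the proof of Lemma 1, the right side is less than $\varepsilon$ when $|\alpha|<(1-\gamma)\rho$, and the left side equals $\varepsilon$ when $|\alpha|=(1+\gamma)\rho$. Thus $(1-\gamma)\rho\le r_{p,\varepsilon}(x)\le(1+\gamma)\rho$. ∎
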